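# Exact Rates and Failure of Coverage for the Index in a Bayesian Single Index Model with an Ornstein–Uhlenbeck Prior

Claude

*Autonomous unpublished manuscript*

**Abstract.** An Ornstein–Uhlenbeck prior on the link makes Bayesian single index regression cheap to compute. Dhara, Lipsitz, Pati and Sinha (2020) proposed this prior and left open whether the posterior of the index converges at the parametric rate. We find the limit of this posterior for two classes of hyperpriors on the inverse bandwidth. We assume Gaussian errors, a nonconstant $C^2$ link, and a fixed number of covariates with a positive Lipschitz density on a convex body. Under their hyperprior, which is supported on a fixed finite grid, the answer is negative. The exact rate is $n^{-3/8}(\log n)^{-1/4}$, and the posterior median has an explicit normal limit. Yet the posterior spread is at most $n^{-2/3}$ up to logarithms. Credible intervals therefore have limiting coverage zero. The log Bayes factor for adding irrelevant covariates grows like $n^{1/4}(\log n)^{1/2}$. A boundedly supported hyperprior whose density is at least polynomial near zero restores the parametric rate, but not coverage. The posterior is then asymptotically normal with the efficient variance, while its center has a strictly larger, explicit variance.

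**MSC 2020 subject classifications:** Primary 62G20, 62F15; secondary 62G08, 60G70.

**Keywords:** Bayes factor, Bernstein–von Mises theorem, credible interval, Gaussian process, single index model.

## 1 Introduction

In many biomedical and environmental studies, the Single Index Model (SIM) $E[Y\mid X]=f(\alpha^{\mathrm T}X)$ is chosen because the index $\alpha$ can be interpreted while the link $f$ is left unspecified. The conclusions of such a study concern which coordinates of $\alpha$ matter and how precisely they are known. Frequentist estimators of $\alpha$ attain the rate $n^{-1/2}$ under smoothness conditions (Ichimura, 1993; Härdle et al., 1993). A main argument for Bayesian methods is that they also supply a measure of uncertainty (Antoniadis et al., 2004; Gramacy and Lian, 2012).

For Gaussian process priors, Choi et al. (2011) proved posterior consistency, and Odin et al. (2024) studied contraction and subspace recovery in higher dimensions. Dhara et al. (2020) recommended the Ornstein–Uhlenbeck (OU) prior, whose precision matrix is tridiagonal. They obtained contraction rates for the regression function and proposed, as the next step, to prove a parametric rate for the index. In their data analysis, the posterior standard deviations of the index are at least ten times smaller than those reported for competing methods. This raises the further question of whether the posterior uncertainty can be trusted.

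We answer both questions under assumptions (A1)–(A2) below. With the prior used in their analyses, including its unknown error variance and its grid of bandwidths, the posterior of $\alpha$ collapses onto a point selected by the noise. Its distance from the truth is polynomially larger than $n^{-1/2}$, and its spread is polynomially smaller. If the hyperprior instead lets the inverse bandwidth approach zero, the parametric rate holds. However, the data then select exactly the scale at which the same noise effect is as large as the efficient score, and credible intervals still undercover.

This mechanism differs from the familiar ones in Bayesian semiparametrics. In linear problems, a prior rougher than the truth gives conservative credible sets (Knapik et al., 2011). Some undersmoothing is also allowed in the Bernstein–von Mises theorems of Magra et al. (2023). The theorems of Castillo (2012a) for a translation and of Serra (2026) for a frequency use priors smoother than the OU process. The failures in Castillo (2012b) and Castillo and Rousseau (2015) are caused by a bias. In our setting the limiting error has mean zero, and undersmoothing is itself the cause of failure. Our result on Bayes factors contrasts with the selection consistency of rescaled squared exponential priors (Jiang and Tokdar, 2021).

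Several ideas are borrowed. The equivalent kernel of a spline smoother goes back to Silverman (1984), and Wahba (1985) showed that marginal likelihood undersmooths smooth functions. Variance inflation by a quadratic form is central to the small bandwidth asymptotics of Cattaneo et al. (2014). Our Gaussian comparison follows Chernozhukov et al. (2015) and Koike (2019). The collapse resembles freezing in the random energy model (Derrida, 1981), and we prove it by adapting the two-replica integration by parts of spin glass theory (see Chatterjee, 2014).

In Section 2, we describe the model and priors. In Section 3, we state and discuss the results. Section 4 contains concluding remarks, and the proofs are in Appendices A–C.

## 2 Bayesian Method for SIM

The data $D_n$ are $n$ independent copies of $(X,Y)$, where $X\in\mathbb R^p$, $p\ge2$ is fixed, and
$$Y=f_0(\alpha_0^{\mathrm T}X)+\sigma_0z,\qquad z\sim N(0,1)\text{ independent of }X,\quad\sigma_0>0.\tag{2.1}$$
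The index $\alpha_0$ lies in the hemisphere $\{|\alpha|=1,\ \alpha_1>0\}$. We assume the following throughout.

**(A1)** $X$ has a density $q$ supported on a compact convex set $\Omega$ with nonempty interior, such as $[0,1]^p$. On $\Omega$, $q$ is Lipschitz and bounded away from zero.

**(A2)** $f_0\in C^2(\mathbb R)$, and $f_0$ is not constant on the interval $I=\alpha_0^{\mathrm T}\Omega$.

Under the prior, $\alpha$, $\sigma$ and $\kappa$ are independent. Given these, $f$ is a centered Gaussian process with covariance $e^{-\kappa|s-t|}$. The prior of $\sigma^2$ is inverse gamma. The prior of $\alpha$ has a density with respect to surface measure that is continuous and positive near $\alpha_0$. We consider two classes of hyperpriors, neither depending on $n$.

**(G)** $\kappa$ is supported on a finite subset of $(0,\infty)$ with smallest point $\kappa_*$.

**(H)** $\kappa$ has bounded support and a density $\pi$ with $\pi(\kappa)\ge c\kappa^m$ near zero, for some $c>0$ and $m\ge0$.

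Class (G) includes a fixed $\kappa$ and the discrete uniform hyperprior of Dhara et al. (2020). Class (H) includes the uniform distribution on $(0,\kappa_{\max}]$.

Let $\mathbf y$ be the response vector and $K_{ij}=\exp\{-\kappa|\alpha^{\mathrm T}(X_i-X_j)|\}$. Integrating out $f$ gives, up to a constant, the log likelihood
$$\ell(\alpha,\sigma,\kappa)=-\tfrac12\mathbf y^{\mathrm T}(\sigma^2\mathrm{Id}+K)^{-1}\mathbf y-\tfrac12\log\det(\sigma^2\mathrm{Id}+K).\tag{2.2}$$

## 3 Theoretical Results

Let $d=p-1$ and $T=\alpha_0^{\mathrm T}X$. Let $\rho$ be the density of $T$, and let $\Sigma(t)=\mathrm{Cov}(X\mid T=t)$. With all integrals over $I$, put
$$\Gamma=\int\sqrt{2\rho},\qquad R_0=\int f_0'^2,\qquad \mathcal I=\frac1{\sigma_0^2}\int f_0'^2\,\Sigma\,\rho,\qquad \mathcal J=\frac{R_0}{\sigma_0^2}\,\frac{\int\rho^{3/2}\Sigma}{\int\rho^{1/2}}.$$
The matrix $\mathcal I$ is the efficient information. Both $\mathcal I$ and $\mathcal J$ annihilate $\alpha_0$ and are positive definite on $\alpha_0^\perp$. Inverses and normal laws are understood on that subspace. Convergence is under (2.1), and $\Rightarrow$ denotes convergence in distribution.

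**Theorem 1.** *Assume (A1), (A2) and (G). Let $\tilde\alpha$ be the coordinatewise posterior median, and put*
$$r_n=n^{-3/8}(\log n)^{-1/4},\qquad \tau^2=\Gamma\sqrt{\kappa_*}/(8\sigma_0).$$
*Then*
$$r_n^{-1}(\tilde\alpha-\alpha_0)\Rightarrow N\big(0,\ 2\tau d^{-1/2}\,\mathcal I^{-1}\big).$$
*Moreover, for some constant $C$,*
$$\Pi\big(|\alpha-\tilde\alpha|\le n^{-2/3}(\log n)^C\mid D_n\big)\to1\quad\text{in probability}.$$

Thus $r_n$ is the exact contraction rate. Every ball of radius $o(r_n)$ around $\alpha_0$ has vanishing posterior mass.

**Theorem 2.** *Assume (A1), (A2) and (G), and suppose that all coordinates of $\alpha_0$ after the first $p_0<p$ vanish. Consider the submodel that uses only the first $p_0$ covariates. Give it the same priors on $(f,\sigma,\kappa)$, and a prior on its own hemisphere as in Section 2 (a point mass if $p_0=1$). The Bayes factor $\mathrm{BF}_n$ of the full model against this true submodel satisfies*
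$$\frac{\log \mathrm{BF}_n}{n^{1/4}\sqrt{\log n}}\to\frac\tau2\big(\sqrt{p-1}-\sqrt{p_0-1}\big)>0\quad\text{in probability}.$$

Hence the irrelevant covariates are selected with probability tending to one, even if the prior odds against them grow polynomially in $n$.

For the next result, let $\vartheta$ be the orthogonal projection of $\alpha$ on $\alpha_0^\perp$. Near $\alpha_0$ we have $\alpha-\alpha_0=\vartheta+O(|\vartheta|^2)$.

**Theorem 3.** *Assume (A1), (A2) and (H), and put $\kappa_n=(2\sigma_0R_0/\Gamma)^{2/3}n^{-1/3}$. The posterior of $\kappa/\kappa_n$ concentrates at $1$. There are random vectors $\xi_n$ such that*
$$\big\|\Pi(\sqrt n\,\vartheta\in\cdot\mid D_n)-N(\xi_n,\mathcal I^{-1})\big\|_{TV}\to0\quad\text{in probability},$$
$$\xi_n\Rightarrow N\big(0,\ \mathcal I^{-1}+\mathcal I^{-1}\mathcal J\mathcal I^{-1}\big).$$

**Corollary 1.** *Assume (A1) and (A2). Let $v$ not be a multiple of $\alpha_0$. Consider the equal-tailed credible interval for $v^{\mathrm T}\alpha$ of level $2\Phi(\zeta)-1$, where $\zeta>0$ and $\Phi$ is the standard normal distribution function.*

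*(a) Under (G), its coverage tends to zero. This remains true if it is inflated about its midpoint by a factor $n^s$ with $s<7/24$.*

*(b) Under (H), its coverage tends to*
$$2\Phi\Big(\zeta\Big\{1+\frac{v^{\mathrm T}\mathcal I^{-1}\mathcal J\mathcal I^{-1}v}{v^{\mathrm T}\mathcal I^{-1}v}\Big\}^{-1/2}\Big)-1<2\Phi(\zeta)-1.$$

For example, let $X$ be uniform on $[0,1]^p$ and $\alpha_0=(1,0,\dots,0)$. Then $\mathcal J=\mathcal I$ for every admissible link and every noise level. Under (H) the variance is exactly doubled, and a 95% interval has limiting coverage 83.4%.

The following informal account explains the exponents. The posterior smooths over windows of width $h=(n\kappa)^{-1/2}$. Turning $\alpha$ by more than $h$ regroups the observations and gives a new chance to fit the noise. This adds to $\ell$ a random field of height $h^{-1/2}$ and correlation length $h$, which competes with the loss $n|\alpha-\alpha_0|^2$. For fixed $\kappa$, the two balance at distance $n^{-3/8}\gg h$, so the posterior picks the best of many nearly independent peaks. More covariates give more peaks, which explains Theorem 2. Under (H), $h\asymp n^{-1/3}$, and the slope $h^{-3/2}$ of the field has the same order as the score.

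## 4 Conclusion

Under (A1)–(A2), the OU posterior of the index has the parametric rate for hyperpriors of class (H) and a slower rate for those of class (G). Its credible intervals undercover in both cases. These are properties of the exact posterior, so a better sampler cannot remove them. The small standard deviations in Dhara et al. (2020) agree in direction with Theorem 1, although an asymptotic result cannot diagnose one dataset.

We have not proved a matching lower bound on the posterior spread in Theorem 1. We also do not treat non-Gaussian errors, missing covariates, smoother kernels, or hyperpriors that depend on $n$.

## Appendix A: The Marginal Likelihood

### Notation and standard facts

Constants $C,c>0$ may change from line to line. We may take $f_0$ to have compact support. Write $\delta=\alpha-\alpha_0$, $t_i=\alpha^{\mathrm T}X_i$, $T_i=\alpha_0^{\mathrm T}X_i$, $g=(f_0(T_i))_i$, $\mathbf y=g+\sigma_0z$ and $h=(n\kappa)^{-1/2}$. Define
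$$S=K(\sigma^2\mathrm{Id}+K)^{-1},\quad A=\mathrm{Id}-S,\quad L=\log\det(\mathrm{Id}+K/\sigma^2),$$
$$Q=g^{\mathrm T}Ag,\qquad F=\tfrac12(z^{\mathrm T}Sz-\operatorname{tr}S).$$
A subscript $\alpha$ or $0$ indicates evaluation at $\alpha$ or $\alpha_0$. With $\ell^\circ(\sigma)=-n\log\sigma-\sigma_0^2|z|^2/(2\sigma^2)$, formula (2.2) becomes
$$\ell=\ell^\circ(\sigma)+\frac{\sigma_0^2}{\sigma^2}\Big(F+\frac{\operatorname{tr}S}2\Big)-\frac L2-\frac{Q+2\sigma_0g^{\mathrm T}Az}{2\sigma^2}.\tag{A.1}$$

For an arbitrary large constant $M$, the *local range* is
$$n^{-1/3}/M\le\kappa\le M,\qquad 1/M\le\sigma\le M,\qquad|\delta|\le\varepsilon:=(nh)^{-1/2}\log n.$$
In this range $h\le C(nh)^{-1/2}$ and $\varepsilon\le Cn^{-1/4}\log n$.

Unless stated otherwise, bounds on random quantities hold simultaneously over the stated parameters, outside an event of probability $O(n^{-k})$ for every $k$. We write $a\prec b$ if $|a|\le(\log n)^Cb+n^{-10}$ in this sense. When $|z|^2\le2n$ and $\sigma\ge1/\log n$, the matrices and likelihood terms below are $n^C$-Lipschitz in the parameters. It therefore suffices to prove their bounds pointwise and take a union bound over a net of polynomial size.

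For a matrix $W$ and a vector $v$ independent of $z$,
$$z^{\mathrm T}Wz-\operatorname{tr}W\prec\|W\|_F,\qquad v^{\mathrm T}z\prec|v|.\tag{A.2}$$
The same deviation bounds hold for vectors of independent, centered, bounded variables (Rudelson and Vershynin, 2013). Let $N(J)=\#\{i:t_i\in J\}$. Bernstein's inequality and bracketing give, for all $\alpha$ and all intervals $J$,
$$N(J)-nP(\alpha^{\mathrm T}X\in J)\prec1+\{nP(\alpha^{\mathrm T}X\in J)\}^{1/2}.\tag{A.3}$$

The reproducing kernel Hilbert space of the prior is $H^1(\mathbb R)$, with $\|v\|_H^2=(2\kappa)^{-1}\int(v'^2+\kappa^2v^2)$. For $x\in\mathbb R^n$,
$$x^{\mathrm T}Ax=\min_v\Big\{\sum_i(x_i-v(t_i))^2+\sigma^2\|v\|_H^2\Big\},\tag{A.4}$$
and the residual vector at the minimum is $Ax$. Put $B(u,v)=\sum_iu(t_i)v(t_i)+\sigma^2\langle u,v\rangle_H$. The function $u_j=\sigma^{-2}\sum_lA_{lj}e^{-\kappa|\cdot-t_l|}$ satisfies
$$B(u_j,v)=v(t_j),\qquad u_j(t_i)=S_{ij},\qquad S_{jj}=B(u_j,u_j)=\sup_v\frac{v(t_j)^2}{B(v,v)}.\tag{A.5}$$

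### Four lemmas

**Lemma 1.** *The density $\rho_\alpha$ of $\alpha^{\mathrm T}X$ is bounded uniformly in $\alpha$. Let $t\in I_\alpha=\alpha^{\mathrm T}\Omega$ be at distance at least $\eta$ from the endpoints. Then $\rho_\alpha(t)\ge c\eta^d$. If a rigid motion $\mathcal R$ moves the points of $\Omega\cup\mathcal R^{-1}\Omega$ by at most $e$, then*
$$\int_{\{\alpha^{\mathrm T}x=t\}}|q(\mathcal Rx)-q(x)|\le Ce/\eta.$$

*Proof.* Sections of $\Omega$ have bounded volume. By convexity, the section at $t$ contains the center of a ball of radius $c\eta$ inside $\Omega$. This gives both density bounds.

For the last claim we may assume $e<c\eta$. Let $\Omega_\pm$ be the dilates of $\Omega$ about that center by the factors $1\pm e/(c\eta)$. Convexity gives $\Omega_-\subset\mathcal R^{-1}\Omega\subset\Omega_+$. The section of $\Omega_+\setminus\Omega_-$ has volume at most $Ce/\eta$. Elsewhere the integrand is zero or at most $Ce$. ∎

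**Lemma 2.** *For all parameter values, $\operatorname{tr}S\le C\{1+(\sigma h)^{-1}\}$. In the local range,*
$$\sup_{t\in I_\alpha}v(t)^2\le\kappa n^{-c}B(v,v)\quad\text{for all }v,\tag{A.6}$$
$$|\operatorname{tr}S_\alpha-\operatorname{tr}S_0|+|L_\alpha-L_0|\le C|\delta|/h+n^{-c}(\kappa/h)^{1/2}.\tag{A.7}$$

*Proof.* For $t,t_i\in J$ we have $v(t)^2\le2v(t_i)^2+2|J|\int v'^2$. Averaging over $t_i\in J$ gives
$$v(t)^2\le\{2/N(J)+4\kappa|J|/\sigma^2\}B(v,v).\tag{A.8}$$
Summing (A.5) over a partition into intervals of length $\sigma h$ gives the trace bound. Also
$$L(\sigma)=2\int_\sigma^\infty\operatorname{tr}S(s)\,\frac{ds}s,\qquad\operatorname{tr}S(s)\le n/s^2,\tag{A.9}$$
so $L\le C/h$ in the local range. An interval $J\subset I_\alpha$ of length $(n\kappa)^{-1/(p+1)}$ has $N(J)\ge cn|J|^p$, by Lemma 1 and (A.3). Using it in (A.8) proves (A.6).

*Fluctuations.* Adding an observation decreases the other diagonal entries of $S$, by (A.5). It increases the trace, by eigenvalue interlacing. Thus deleting observation $j$ changes $\operatorname{tr}S$ by at most $S_{jj}$. It changes $L$ by $-\log(1-S_{jj})\le CS_{jj}$, since $S_{jj}\le(1+\sigma^2)^{-1}$.

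Let $Z$ be either quantity and $Z_j$ its value without observation $j$. For each $k\ge2$,
$$\|Z-EZ\|_{L^k}\le C_k\big\|\{\textstyle\sum_j(Z-Z_j)^2\}^{1/2}\big\|_{L^k}.$$
Indeed, the Doob martingale differences are $E[Z-Z_j\mid\mathcal F_j]-E[Z-Z_j\mid\mathcal F_{j-1}]$. Burkholder's (1973) inequality bounds the left side by their square function, and Stein's (1970) inequality removes the conditional expectations. By (A.6), $\sum_jS_{jj}^2\le C\kappa n^{-c}/h$. Markov's inequality with large $k$ now gives $|Z-EZ|\le n^{-c}(\kappa/h)^{1/2}$.

*Means.* Since $K$ depends only on differences, we may put the origin in the interior of $\Omega$. Take a rotation $\mathcal R$ with $\mathcal R\alpha_0=\alpha$ and $\|\mathcal R-\mathrm{Id}\|=|\delta|$. For $e=C|\delta|$, (A1) gives $q(\mathcal Rx)\le(1+Ce)q(x/(1+e))$. Hence the law of $(1+e)T$ is a mixture that gives weight at least $1-Ce$ to the law of $\alpha^{\mathrm T}X$.

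For $m$ independent design points from a fixed law, $E\operatorname{tr}S/m=ES_{11}$ is nonincreasing in $m$. Discarding the points from the other mixture component therefore shows that the expected trace for the design $(1+e)T_i$ is at least $(1-Ce)E\operatorname{tr}S_\alpha$.

Comparing the spectral densities $2\kappa/(\kappa^2+\omega^2)$ shows that the kernel matrix of this dilated design is at most $(1+e)K_0$. Its trace term is therefore at most $(1+e)\operatorname{tr}S_0$. Thus $E\operatorname{tr}S_\alpha\le(1+C|\delta|)E\operatorname{tr}S_0$ for every $\sigma$. The same holds with $\alpha$ and $\alpha_0$ exchanged, and (A.9) transfers both inequalities to $L$. This proves (A.7). ∎

Call $j$ a *bulk* index if $T_j$ is at distance at least $\eta$ from the endpoints of $I$, and an *edge* index otherwise. We take $\eta=n^{-\nu}$, with $\nu>0$ so small that the factors $\eta^{-C}$ below are negligible against the explicit powers of $n$. In Lemma 7 only, $\eta$ is a small constant. Put $\rho_j=\rho(T_j)$, $\lambda_j=(2n\kappa\rho_j)^{1/2}/\sigma$ and
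$$\tilde S_{ij}=1\{j\text{ bulk}\}\,\frac{\lambda_j}{2n\rho_j}\,e^{-\lambda_j|t_i-t_j|}.$$

**Lemma 3.** *In the local range, for either choice of $\eta$,*
$$\sum_{j\text{ bulk}}\sum_i(S_{ij}-\tilde S_{ij})^2\prec\eta^{-C}\kappa,\qquad\sum_{j\text{ edge}}\sum_iS_{ij}^2\le\sum_{j\text{ edge}}S_{jj}\le C\eta/h.$$
*Moreover, $h\operatorname{tr}S=\Gamma/(2\sigma)+o(1)$ and $hL=\Gamma/\sigma+o(1)$.*

*Proof.* There are at most $Cn\eta$ edge points, and $C\eta/h$ intervals of length $h$ cover them. The edge bound follows from (A.8) and $S^2\le S$.

For bulk $j$, let $\tilde u(t)=\lambda_j(2n\rho_j)^{-1}e^{-\lambda_j|t-t_j|}$. Integration by parts gives
$$n\rho_j\int\tilde uv+\frac{\sigma^2}{2\kappa}\int\tilde u'v'=v(t_j).$$
Let $D(t)=N((-\infty,t])-N((-\infty,t_j])-n\rho_j(t-t_j)$. By (A.5),
$$B(\tilde u-u_j,v)=-\int D\,(\tilde uv)'+\frac{\sigma^2\kappa}2\int\tilde uv.\tag{A.10}$$
Use the variable $x=(t-t_j)/h$, and let $B(v,v)=1$. We have three bounds.

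- By Lemma 1 and (A.3), $D\prec\eta^{-1}\sqrt{nh}\,(1+|x|)^2$, because $nh(h+|\delta|)\prec\sqrt{nh}$.
- The function $v_*(x)=\sqrt{nh}\,v(t)$ satisfies $\int v_*'^2\le C$. By (A.8) with $|J|=h$, it also satisfies $|v_*(x)|\le\eta^{-C}(1+|x|)$.
- The function $nh\,\tilde u$ and its $x$-derivative are at most $\eta^{-C}\exp(-c\eta^{d/2}|x|)$.

Thus (A.10) is $\prec\eta^{-C}/(nh)$, and so is the $B$-norm of $\tilde u-u_j$. Squaring and summing over $j$ gives the bulk bound, since $n/(nh)^2=\kappa$.

By (A.8), we also get $S_{jj}-\tilde S_{jj}\prec\eta^{-C}(nh)^{-3/2}$. Hoeffding's inequality for $\sum_j\tilde S_{jj}$ gives the limit of $h\operatorname{tr}S$. The limit of $hL$ follows from (A.9), because $M$ is arbitrary and $s>M$ contributes at most $C/M+o(1)$. ∎

Let $U$ be the matrix with rows $U_i=f_0'(T_i)\{X_i-E(X_i\mid T_i)\}$. Then $EU_iU_i^{\mathrm T}=\sigma_0^2\mathcal I$.

**Lemma 4.** *For all $\alpha$, $\kappa\le M$ and $\sigma\in[1/M,M]$, we have $Q_\alpha\ge cn|\delta|^2-1$. In the local range,*
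$$Q_0=\frac{\sigma^2}{2\kappa}\{R_0+o(1)\}+O(1),$$
$$|Q_\alpha-Q_0-n\sigma_0^2\delta^{\mathrm T}\mathcal I\delta|+|A_\alpha g-A_0g+U\delta|^2\le n^{-c}(1+n|\delta|^2).$$

*Proof.* *Global bound.* Choose a ball in $\Omega$ on which $|f_0'(\alpha_0^{\mathrm T}x)|\ge c$. Since $-\alpha_0$ is separated from the hemisphere, there is a unit vector $v\perp\alpha$ with $v^{\mathrm T}\alpha_0\ge c|\delta|$. Along chords of the ball parallel to $v$, $\alpha^{\mathrm T}x$ is constant, while $f_0(\alpha_0^{\mathrm T}x)$ is monotone with absolute slope at least $c|\delta|$. Hence $E\operatorname{Var}(g_i\mid t_i)\ge c|\delta|^2$.

Condition on all the $t_i$, which fixes $A$. Write $g=\bar g+e$, where the $e_i$ are independent, centered and bounded by $C|\delta|$. Then
$$\bar g^{\mathrm T}Ae\prec|\delta|(\bar g^{\mathrm T}A\bar g)^{1/2},\qquad e^{\mathrm T}Se\prec\sqrt n|\delta|^2.$$
Hoeffding's inequality, applied unconditionally, gives $|e|^2\ge cn|\delta|^2$. Expanding $Q$ proves the bound.

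*The smooth part.* Let $r_\alpha$ minimize $J_\alpha(r)=\sum_ir(t_i)^2+\sigma^2\|f_0-r\|_H^2$, and put $\mathbf f=(f_0(t_i))_i$. By (A.4), $(r_\alpha(t_i))_i=A\mathbf f$ and the minimum is $\mathbf f^{\mathrm T}A\mathbf f$. The Euler equation is
$$B(r_\alpha,v)=\frac{\sigma^2}{2\kappa}\int(\kappa^2f_0-f_0'')v.$$
Take $v=\tanh(kr_\alpha)$, note that $\int r_\alpha'v'\ge0$, and let $k\to\infty$. This gives
$$\sum_i|r_\alpha(t_i)|+\kappa\int|r_\alpha|\le C/\kappa.\tag{A.11}$$
The Euler equation now shows that $r_\alpha'$ has bounded total variation, and hence is bounded. Also $B(r_\alpha,r_\alpha)\le\sigma^2\|f_0\|_H^2\le C/\kappa$, so (A.6) gives $\sup_{I_\alpha}|r_\alpha|\le n^{-c}$. Integrating by parts, we get $\int r_\alpha'^2\le n^{-c}$ over $I_\alpha$, and hence over its $C\varepsilon$-neighborhood.

This gives the lower bound for $Q_0=J_0(r_0)$. For the upper bound, use in (A.4) the function equal to $f_0$ on $I$ and decaying exponentially at rate $\kappa$ outside $I$.

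Each difference $r_0(t_i)-r_0(T_i)$ is at most $C|\delta|$. By Cauchy–Schwarz and (A.3), the sum of their squares is $\prec n^{-c}(|\delta|+n|\delta|^2)$. Put $e_n=n^{-c}(1+n|\delta|^2)$ and note that $C|\delta|/\kappa\le e_n$. By (A.11), $J_\alpha(r_0)\le J_0(r_0)+e_n$. Symmetrically, $J_0(r_\alpha)\le J_\alpha(r_\alpha)+e_n$. Since $J_\alpha(r_0)-J_\alpha(r_\alpha)=B(r_0-r_\alpha,r_0-r_\alpha)$, we obtain
$$|\mathbf f^{\mathrm T}A_\alpha\mathbf f-Q_0|+|A_\alpha\mathbf f-A_0g|^2\le Ce_n.\tag{A.12}$$

*The remainder.* Let $\psi(t)=f_0'(t)E(X\mid T=t)$. The vector $x=g-\mathbf f$ has entries $-\delta^{\mathrm T}U_i-\delta^{\mathrm T}\psi(T_i)+O(|\delta|^2)$. By (A.11), $|x^{\mathrm T}A\mathbf f|\le C|\delta|/\kappa$.

By Lemma 1, $\psi$ is bounded and $\eta^{-C}$-Lipschitz on the bulk interval. Use a compactly supported Lipschitz extension of it in (A.4). Each coordinate vector $w=(\psi_k(T_i))_i$ then satisfies
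$$w^{\mathrm T}A_\alpha w\le Cn\eta+\eta^{-C}(n|\delta|^2+1/\kappa)\le n^{1-c}.$$
Since $E(U_i\mid T_i)=0$, Lemma 1 also gives $|E(U_i\mid t_i)|\le\eta^{-C}|\delta|$, unless $t_i$ is within $2\eta$ of an endpoint of $I$. Conditioning on the $t_i$ as before, each column $w$ of $U$ satisfies
$$w^{\mathrm T}S_\alpha w\prec1/h+n\eta+\eta^{-C}n|\delta|^2\le n^{1-c}.$$
Finally, $\|U^{\mathrm T}U-n\sigma_0^2\mathcal I\|\prec\sqrt n$. Since $A^2\le A$ and $S^2\le S$, these bounds give
$$|Ax+U\delta|^2+|x^{\mathrm T}Ax-n\sigma_0^2\delta^{\mathrm T}\mathcal I\delta|\le n^{1-c}|\delta|^2.$$
Combining this with (A.12) completes the proof. ∎

### Expansion and localization

Put $\Delta_1=U^{\mathrm T}z/(\sigma_0\sqrt n)$ and
$$\Psi_n(\kappa)=\frac{\Gamma\sqrt{n\kappa}}{4\sigma_0}+\frac{R_0}{4\kappa}.$$
The minimizer of $\Psi_n$ is $\kappa_n$.

**Proposition 1.** *In the local range with $|\sigma-\sigma_0|\le\varepsilon$,*
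$$\ell(\alpha_0,\sigma,\kappa)=\ell^\circ(\sigma)-\{1+o(1)\}\Psi_n(\kappa),\tag{A.13}$$
$$\begin{aligned}\ell(\alpha,\sigma,\kappa)-\ell(\alpha_0,\sigma,\kappa)={}&\frac{\sigma_0^2}{\sigma^2}(F_\alpha-F_0)+\sqrt n\,\delta^{\mathrm T}\Delta_1-\frac n2\delta^{\mathrm T}\mathcal I\delta\\&+O\big(n^{-c}\{(\kappa/h)^{1/2}+n|\delta|^2\}\big).\end{aligned}\tag{A.14}$$
*The posterior concentrates on $\{|\delta|\le\varepsilon,\ |\sigma-\sigma_0|\le\varepsilon\}$. It also concentrates on $\kappa=\kappa_*$ under (G), and on $|\kappa/\kappa_n-1|\le\omega$ for every $\omega>0$ under (H).*

*Proof.* Insert Lemmas 2–4 into (A.1) and apply (A.2). For (A.13), use $F\prec h^{-1/2}$ and $g^{\mathrm T}Az\prec Q^{1/2}$. For (A.14), use $|\delta|/h\le n^{1-c}|\delta|^2+n^c\kappa$, together with $\kappa\le Cn^{-1/4}(\kappa/h)^{1/2}$ and $\kappa/h\ge c$.

Let $\ell^*=\max\ell^\circ$. It is attained at a point $\hat\sigma$ with $\hat\sigma-\sigma_0\prec n^{-1/2}$, and $\ell^\circ(\sigma)\le\ell^*-cn\min(1,|\sigma-\hat\sigma|^2)$. Let $\kappa^\circ$ be $\kappa_*$ under (G) and $\kappa_n$ under (H). Integrating over a polynomially small neighborhood of $(\alpha_0,\hat\sigma,\kappa^\circ)$ gives
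$$\int e^\ell\,d\Pi\ge n^{-C}\exp[\ell^*-\{1+o(1)\}\Psi_n(\kappa^\circ)].\tag{A.15}$$
For all $\alpha$, $\kappa\le M$ and $1/\log n\le\sigma\le\log n$, (A.2) gives
$$\mathbf y^{\mathrm T}A\mathbf y\ge\sigma_0^2|z|^2+Q/2-2\sigma_0^2\operatorname{tr}S-(\log n)^C.\tag{A.16}$$
We show that each excluded region is negligible against (A.15).

*Extreme $\sigma$.* In the range of (A.16), $\sigma\notin[\sigma_0/2,2\sigma_0]$ implies $\ell\le\ell^*-cn$. If $\sigma>\log n$, then $\ell\le-n\log\log n$. If $\sigma<1/\log n$, monotonicity of the quadratic form in (2.2) gives $\ell\le-n\log\sigma-cn(\log n)^2$. This suffices, because $\int\sigma^{-n}d\Pi\le e^{Cn\log n}$. From now on $\sigma\in[\sigma_0/2,2\sigma_0]$.

*Small $\kappa$.* Let $\kappa<\kappa'=n^{-1/3}/M$. The squared Hilbert norm restricted to $I_\alpha=[a,b]$ is
$$\frac1{2\kappa}\int_a^b(v'^2+\kappa^2v^2)+\frac{v(a)^2+v(b)^2}2.$$
Its value at $\kappa'$ is at most a constant times its value at $\kappa$. By (A.4) and Lemma 4, $Q_\alpha(\kappa)\ge cQ_\alpha(\kappa')\ge cMn^{1/3}$ for all $\alpha$, with $c$ independent of $M$. Since $\operatorname{tr}S\le Cn^{1/3}$, (A.16) disposes of this region when $M$ is large.

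*Remaining $\kappa$.* If $|\delta|>\varepsilon$ or $|\sigma-\sigma_0|>\varepsilon$, then (A.16) and Lemma 4 give $\ell\le\ell^*-c(\log n)^2/h$. Otherwise (A.13) and (A.14) give $\ell\le\ell^*-\{1+o(1)\}\Psi_n(\kappa)$. For the excluded values of $\kappa$, $\Psi_n(\kappa)\ge(1+c)\Psi_n(\kappa^\circ)$. ∎

## Appendix B: Proofs of Theorems 1 and 2

Here $\kappa=\kappa_*$ and $h\asymp n^{-1/2}$. Since $\|S\|_F\le Cn^{1/4}$, comparing eigenvalues gives
$$\|(\sigma_0^2/\sigma^2)S_{\alpha,\sigma}-S_{\alpha,\sigma_0}\|_F\prec1\qquad\text{for }|\sigma-\sigma_0|\le\varepsilon.\tag{B.1}$$
From now on $S_\alpha$, $\tilde S_\alpha$ and $F_\alpha$ are evaluated at $\sigma_0$. Thus $\lambda_j=\sqrt n\,a(T_j)$ with $a=(2\kappa_*\rho)^{1/2}/\sigma_0$, and $\tau^2=\frac18\int a$.

Since $F_\alpha\prec n^{1/4}$, (A.14) further confines the posterior to
$$\Theta_n=\{|\delta|\le\delta_n,\ |\sigma-\sigma_0|\le\varepsilon\},\qquad\delta_n=n^{-3/8}(\log n)^{C_0},$$
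for large $C_0$. On $\Theta_n$, for a random function $c_n$ of $\sigma$ alone,
$$\ell=c_n(\sigma)+F_\alpha-\tfrac n2\vartheta^{\mathrm T}\mathcal I\vartheta+O(n^{1/4-c}).\tag{B.2}$$

Let $k(x)=(1+|x|)e^{-|x|}=\int e^{-|s|-|s+x|}ds$. Let $X^t$ and $\bar X^t$ be independent draws of $X$ given $T=t$. For $u\in\alpha_0^\perp\cong\mathbb R^d$, define
$$\gamma(u)=\frac1{\int a}\int a(t)\,E\,k\big(a(t)u^{\mathrm T}(X^t-\bar X^t)\big)\,dt.$$
This is a mixture of positive definite functions, and $0\le\gamma(u)<1$ for $u\ne0$. Since $k(x)=1-x^2/2+O(|x|^3)$, the function $1-\gamma(u)$ is a positive definite quadratic form plus $O(|u|^3)$. By Lemma 1, $\gamma(u)\le C(e+e^{-d}/|u|)$ for every small $e>0$, so $\gamma(u)\le C|u|^{-c}$.

**Lemma 5.** *For $\alpha,\alpha'$ within $\delta_n$ of $\alpha_0$, with $u=\sqrt n(\vartheta'-\vartheta)$,*
$$\tfrac12\operatorname{tr}(S_\alpha S_{\alpha'})=\tau^2\sqrt n\,\{\gamma(u)+O(n^{-c})\}.$$

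*Proof.* Lemma 3 gives $\|S_\alpha-\tilde S_\alpha\|_F^2\le n^{1/2-c}$. It therefore suffices to treat $\sum_j\sum_i\tilde S_{\alpha,ij}\tilde S_{\alpha',ij}$. Given a bulk $X_j$, the terms with $i\neq j$ are independent and bounded by $\eta^{-C}/n$. Their common mean is
$$\frac{\lambda_j^2}{4n^2\rho_j^2}\int_{\mathbb R}\int_{\alpha^\perp}e^{-\lambda_j|s|-\lambda_j|s\alpha'^{\mathrm T}\alpha+\alpha'^{\mathrm T}y|}\,q(X_j+s\alpha+y)\,dy\,ds.$$
Write $y=\mathcal Ry_0$, with $y_0\in\alpha_0^\perp$ and $\mathcal R$ as in the proof of Lemma 2. Then $\alpha'^{\mathrm T}\alpha=1+O(\delta_n^2)$ and $\sqrt n\,\alpha'^{\mathrm T}y=u^{\mathrm T}y_0+O(\sqrt n\delta_n^2)$. Lemma 1 replaces the density by $q(X_j+y_0)$ at an $L^1(dy_0)$ cost of $C(|s|+\delta_n)/\eta$. By Bernstein's inequality, the sum over $i$ equals
$$\frac{\lambda_j}{4n\rho_j^2}\int k\big(a(T_j)u^{\mathrm T}y_0\big)\,q(X_j+y_0)\,dy_0+O(n^{-1/2-c}).$$
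The main terms are independent in $j$ and bounded by $\eta^{-C}n^{-1/2}$. Their sum over bulk $j$ has mean $2\tau^2\sqrt n\{\gamma(u)+O(\eta)\}$. Hoeffding's inequality completes the proof. ∎

Let $Z$ be a continuous centered stationary Gaussian field with covariance $\gamma$. We use two known results, applied after a linear change of coordinates. They require the quadratic behavior of $\gamma$ at zero, $\gamma<1$ elsewhere, and $\gamma(u)\log|u|\to0$.

First (Piterbarg, 1996, Theorem 7.1), for some $c_Z>0$,
$$P\big(\sup\nolimits_{[0,1]^d}Z>b\big)\sim c_Zb^{d-1}e^{-b^2/2}\qquad(b\to\infty).$$
Put $\Lambda_n=\sqrt n\,r_n$, and define $b_n\to\infty$ by $\Lambda_n^dc_Zb_n^{d-1}e^{-b_n^2/2}=1$. Then $b_n\sim\frac12\sqrt{d\log n}$. Let $H_n^Z(x)=b_n\{Z(\Lambda_nx)-b_n\}$.

Second (Soja-Kukieła, 2016, Theorem 3.1), for every bounded Jordan measurable set $E$ of positive volume,
$$P(\sup\nolimits_EH_n^Z\le y)\to\exp(-|E|e^{-y}).\tag{B.3}$$
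The first result and a union bound also give, for every unit cube $E$ and $y\ge0$,
$$P(\sup\nolimits_EH_n^Z>y)\le Ce^{-y/2}.\tag{B.4}$$

On $\Theta_n$, the variable $x=\vartheta/r_n$ ranges over a ball $\mathcal B_n$ of polylogarithmic radius. Put
$$H_n(x)=b_n\Big\{\frac{F_\alpha}{\tau n^{1/4}}-b_n\Big\},\qquad V_n(x)=\frac{b_n\,x^{\mathrm T}\mathcal Ix}{2\tau\sqrt{\log n}},\qquad V(x)=\frac{\sqrt d}{4\tau}x^{\mathrm T}\mathcal Ix.$$
Then $V_n=\{1+o(1)\}V$, and (B.2) reads
$$\ell=c_n(\sigma)+\tau n^{1/4}b_n+\frac{\tau n^{1/4}}{b_n}\{H_n(x)-V_n(x)+o(1)\}.\tag{B.5}$$

**Lemma 6.** *Let $M_n(E)=\sup_{E\cap\mathcal B_n}(H_n-V_n)$. If $\partial E$ has volume zero, then*
$$P\{M_n(E)\le y,\ M_n(E^c)\le y'\}\to\exp\Big(-e^{-y}\int_Ee^{-V}-e^{-y'}\int_{E^c}e^{-V}\Big).$$

*Proof.* Take finitely many sets $E_l\subset\mathcal B_n$ whose mutual distances are bounded away from zero. On fine nets of these sets, of polynomial total size, let $\mathbf F$ collect the values $F_\alpha/(\tau n^{1/4})$. Let $\mathbf Z$ collect the corresponding values of independent copies of $Z$, one copy for each $E_l$. Passing to the nets changes the suprema by at most $n^{-1}$. For $F$ this is Lipschitz continuity, and for $Z$ it follows from the inequalities of Dudley and Borell.

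Gaussian integration by parts gives $E[F_\alpha\phi(z)]=\frac12E[(S_\alpha z)^{\mathrm T}\nabla\phi]$. For a smooth $\phi$, differentiate $E\phi(\sqrt t\,\mathbf F+\sqrt{1-t}\,\mathbf Z)$ in $t$ to obtain
$$|E\phi(\mathbf F)-E\phi(\mathbf Z)|\le\frac12\sup\sum_{i,j}|\partial_i\partial_j\phi|\cdot E\max_{i,j}\Big|\frac{z^{\mathrm T}S_{\alpha_i}S_{\alpha_j}z}{2\tau^2\sqrt n}-E\mathbf Z_i\mathbf Z_j\Big|.$$
Here $\alpha_i$ runs over the net. The last expectation is at most $n^{-c_1}$ for some $c_1>0$, by (A.2), Lemma 5 and the polynomial decay of $\gamma$.

Let $\chi$ be a smooth monotone cutoff and $\beta=n^{c_1/4}$. For thresholds $s_l$, take
$$\phi(\mathbf x)=\prod_l\chi\Big(\log\sum_{i\in E_l}e^{\beta(\mathbf x_i-s_l)}\Big).$$
Then $\sum|\partial_i\partial_j\phi|\le C\beta^2$, and the smoothing moves each threshold by $O(\log n/\beta)$. Thus, uniformly in the $y_l$, $P(\sup_{E_l}H_n\le y_l\text{ for all }l)$ lies between the two quantities
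$$\prod_lP\big(\sup\nolimits_{E_l}H_n^Z\le y_l\pm n^{-c}\big)\pm n^{-c}.\tag{B.6}$$

Cover $\mathcal B_n\setminus[-R,R]^d$ by polylogarithmically many unit cubes. By (B.4), (B.6) and $V_n\ge c|x|^2$, the probability that $H_n-V_n$ exceeds a given level there vanishes as $n\to\infty$ and then $R\to\infty$.

Inside $[-R,R]^d$, choose finitely many disjoint small closed cubes, each contained in $E$ or in $E^c$, that leave a remainder of arbitrarily small volume. The remainder is negligible by (B.3) and (B.6). On each cube $V_n$ is nearly constant. Applying (B.3) and (B.6) to the cubes gives Riemann sums for the two integrals. ∎

**Lemma 7.** *Let $\alpha,\alpha'$ be independent posterior draws given the same data. Then $P\{|\alpha-\alpha'|>n^{-2/3}(\log n)^C\}\to0$ for some $C$.*

*Proof.* Let $\eta$ be a small constant and $w=n^{-2/3}(\log n)^{C_1}$. The logarithmic powers hidden below do not depend on $C_1$. Fix a smooth even function $\varphi:\mathbb R\to[0,1]$ supported on $[-1,1]$, with $\varphi(0)=1$. Put $\varphi_w=\varphi(\cdot/w)$, $\psi_j=\varphi_w-\lambda_j^{-2}\varphi_w''$ and
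$$W_{\alpha,ij}=1\{i\ne j,\ j\text{ bulk}\}\,\psi_j(t_i-t_j).$$
The function $\psi_j$ is chosen so that
$$\int\psi_j(s)\,\tfrac12\lambda_je^{-\lambda_j|s+x|}\,ds=\varphi(x/w).\tag{B.7}$$
The entries of $W_\alpha$ are at most $C/(nw^2)$, and each row and column has at most $Cnw$ nonzero entries. Hence $\|W_\alpha\|_F\le Cw^{-3/2}$ and $\|W_\alpha\|_{op}\le C/w$.

Let $\langle\cdot\rangle$ denote the average over independent draws $\theta=(\alpha,\sigma)$ and $\theta'$ from the posterior conditioned on the nonrandom set $\Theta_n$. Since $\operatorname{tr}W_\alpha=0$, integration by parts in $z$ gives
$$E\langle z^{\mathrm T}W_\alpha z\rangle=E\big\langle(W_\alpha z)^{\mathrm T}\{\nabla_z\ell(\theta)-\nabla_z\ell(\theta')\}\big\rangle,$$
$$\nabla_z\ell(\theta)=-\frac{\sigma_0}{\sigma^2}A_\theta g-\frac{\sigma_0^2}{\sigma^2}(z-S_\theta z).$$
By Lemma 4, $|A_\theta g|^2\le Q\prec n^{1/4}$, and $n^{1/8}/w\le w^{-3/2}$. By (A.2), every linear and quadratic form in this identity differs from its mean in $z$ by $\prec w^{-3/2}$, uniformly in $\theta,\theta'$. By (B.1) and Lemma 3, replacing $(\sigma_0^2/\sigma^2)S_\theta$ by $\tilde S_\alpha$ in those means costs the same amount. Exceptional events are negligible, because all terms are at most $n^C(1+|z|^2)$. Therefore, for large $C_1$,
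$$E\big\langle\operatorname{tr}\{W_\alpha^{\mathrm T}(\tilde S_\alpha-\tilde S_{\alpha'})\}\big\rangle=O\{w^{-3/2}(\log n)^C\}=o(n).\tag{B.8}$$

Condition on a bulk $X_j$. The terms of $\sum_iW_{\alpha,ij}\tilde S_{\alpha',ij}$ are at most $Cn^{-3/2}w^{-2}$, and each is nonzero with probability at most $Cw$. By Bernstein's inequality, the sum differs from its mean by $\prec n^{-1}w^{-3/2}$, which is $o(1)$ for large $C_1$. The mean is
$$\frac{n-1}{n\rho_j}\int_{\mathbb R}\int_{\alpha^\perp}\psi_j(s)\,\tfrac12\lambda_je^{-\lambda_j|s\alpha'^{\mathrm T}\alpha+\alpha'^{\mathrm T}y|}\,q(X_j+s\alpha+y)\,dy\,ds.$$
Here $\lambda_j\int|\psi_j|\le C/(\sqrt n\,w)$. Replacing $\alpha'^{\mathrm T}\alpha$ by $1$ thus costs $O(\delta_n^2)$. Removing $s\alpha$ from the density costs $O(n^{-1/2})$, by Lemma 1. By (B.7), the mean is
$$\frac1{\rho_j}\int_{\alpha^\perp}\varphi(\alpha'^{\mathrm T}y/w)\,q(X_j+y)\,dy+o(1).$$
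The first term is largest at $\alpha'=\alpha$, where it equals $1+o(1)$. It is also at most $Cw/|\alpha-\alpha'|$, because the integrand is supported on a slab of that width. A positive fraction of the indices are bulk, so
$$\operatorname{tr}\{W_\alpha^{\mathrm T}(\tilde S_\alpha-\tilde S_{\alpha'})\}\ge cn\,1\{|\alpha-\alpha'|>Cw\}-o(n).$$
With (B.8) and $\Pi(\Theta_n\mid D_n)\to1$, this proves the lemma. ∎

**Proof of Theorem 1.** By Lipschitz continuity, the prior integral of $\exp\{\tau n^{1/4}(H_n-V_n)/b_n\}$ is at least $n^{-C}$ times its maximum. Fix $e>0$. By (B.5), the posterior mass of $\{x\in E\}$ tends to one on the event $M_n(E)>M_n(E^c)+e$, and to zero on the event $M_n(E^c)>M_n(E)+e$.

The two independent Gumbel limits in Lemma 6 are almost surely unequal. The first is the larger with probability $\int_Ee^{-V}/\int e^{-V}$. Hence a posterior draw satisfies, unconditionally,
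$$\vartheta/r_n\Rightarrow N(0,2\tau d^{-1/2}\mathcal I^{-1}).$$
By Lemma 7, some data-dependent ball of radius $w_n=n^{-2/3}(\log n)^C$ has posterior mass tending to one. Each coordinate of $\tilde\alpha$ is then within $w_n$ of that of its center. Both claims follow, since $w_n=o(r_n)$. ∎

**Proof of Theorem 2.** By (B.5) and Lemma 6, the log marginal likelihood of the full model is
$$\log\int_{|\sigma-\sigma_0|\le\varepsilon}e^{c_n(\sigma)}d\Pi(\sigma)+\Big\{\frac\tau2\sqrt{p-1}+o_P(1)\Big\}n^{1/4}\sqrt{\log n}.$$
The likelihood of the submodel is the restriction of $\ell$. Its prior also satisfies (A.15), so the localization and (B.2) hold with the same $c_n$ and $\tau$.

If $p_0\ge2$, apply Lemma 6 to the restriction of the field to the tangent space of the submodel, which has dimension $p_0-1$. This gives the same display with $p_0$ in place of $p$. If $p_0=1$, that display holds because $F_0=O_P(n^{1/4})$. Subtracting proves the theorem. ∎

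## Appendix C: Proofs of Theorem 3 and Corollary 1

By Proposition 1, there is a sequence $\omega_n\to0$ such that we may restrict to $|\kappa/\kappa_n-1|\le\omega_n$, $|\delta|\le\varepsilon$ and $|\sigma-\sigma_0|\le\varepsilon$. Here $\kappa\asymp h\asymp n^{-1/3}$, and the error in (A.14) is $O\{n^{-c}(1+n|\delta|^2)\}$. It remains to linearize $F_\alpha-F_0$.

**Step 1: an increment bound.** Move along the arc from $\alpha_0$ to $\alpha$ at unit speed. Almost everywhere on the arc,
$$\dot S=\sigma^{-2}A\dot KA=ADS^{(1)}+(ADS^{(1)})^{\mathrm T},\qquad D=\operatorname{diag}(\dot t_i),\quad S^{(1)}_{ij}=u_j'(t_i).$$
At a knot, $u_j'$ means the average of the one-sided derivatives.

The measure $u_j''$ has density $\kappa^2u_j$ and atoms $-2\kappa A_{lj}/\sigma^2$ at the points $t_l$. On an interval $J$ of length $h$, $|u_j'|$ is at most its root mean square plus $|u_j''|(J)$. Since $N(J)\le Cnh$,
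$$\sup_Ju_j'^2\le C\Big\{h^{-1}\!\int_Ju_j'^2+\kappa^4h\!\int_Ju_j^2+\kappa^21\{t_j\in J\}+\kappa^2nh\sum_{t_l\in J}S_{lj}^2\Big\}.$$
Multiply by $N(J)$, sum over a partition, and use $B(u_j,u_j)=S_{jj}$. This gives
$$\sum_iu_j'(t_i)^2\le C(S_{jj}/h^2+\kappa/h).$$
For a coordinate projection $P$ we have $\|P\dot SP\|_F\le C\|S^{(1)}P\|_F$. Take $P$ to be the identity, and then the projection $P_e$ on the edge indices. Lemmas 2 and 3 give
$$\|S_\alpha-S_0\|_F\le C\sqrt n\,|\delta|,\qquad\|P_e(S_\alpha-S_0)P_e\|_F\le C\sqrt{n\eta}\,|\delta|.\tag{C.1}$$
Hence $F_\alpha-F_0\prec\sqrt n|\delta|$. The right side of (A.14) is therefore at most $-cn|\delta|^2$ when $|\delta|>n^{-1/2}(\log n)^C$. We may now assume $|\delta|\prec n^{-1/2}$.

**Step 2: linearization.** Put $s=\kappa/\sigma^2$, so that $\lambda_j=(2ns\rho_j)^{1/2}$. The derivative of $\tilde S$ at $\alpha_0$ in a direction $v$ is the matrix
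$$G[v]_{ij}=-s\,1\{j\text{ bulk}\}\operatorname{sgn}(T_i-T_j)\,e^{-\lambda_j|T_i-T_j|}\,v^{\mathrm T}(X_i-X_j).$$
By (A.3), the row and column sums of $1\{j\text{ bulk}\}e^{-\lambda_j|T_i-T_j|}$ are at most $\eta^{-C}nh$.

An entry of $\tilde S_\alpha-\tilde S_0-G[\delta]$ is at most $C\kappa|\delta|$ if $|T_i-T_j|\le C|\delta|$, and the number of such pairs is $\prec n^{3/2}$. Every other entry is at most $C\kappa|\delta|^2h^{-1}e^{-\lambda_j|T_i-T_j|}$. The squared Frobenius norm is thus $\prec n^{-1/6}+\eta^{-C}n^{-1/3}$. By Lemma 3, the bulk columns of $S_\alpha-S_0-G[\delta]$ have total Frobenius norm at most $n^{-c}$.

The block of $G[\delta]$ with edge rows and bulk columns involves only pairs on opposite sides of one of two cut points. Its squared norm is at most $\eta^{-C}\kappa^2|\delta|^2(nh)^2\le n^{-c}$. Since $S_\alpha-S_0$ is symmetric, its block with bulk rows and edge columns also has norm at most $n^{-c}$. The remaining block is covered by (C.1). Thus $\|S_\alpha-S_0-G[\delta]\|_F\le n^{-c}$.

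Define $\Delta_2(s)\in\alpha_0^\perp$ by $v^{\mathrm T}\Delta_2(s)=z^{\mathrm T}G[v]z/(2\sqrt n)$ for $v\in\alpha_0^\perp$. Since $\operatorname{tr}G[v]=0$ and $\delta-\vartheta=O(|\delta|^2)$, (A.2) gives
$$F_\alpha-F_0=\sqrt n\,\vartheta^{\mathrm T}\Delta_2(s)+O(n^{-c}).\tag{C.2}$$

Let $s_n=\kappa_n/\sigma_0^2$. For $s/s_n\in[1/2,2]$ and a unit vector $v$, boundedness of $\rho$ gives
$$E\|s\,\partial_sG[v]\|_F^2\le Cn^2\kappa^2h\int\sqrt\rho\le Cn.$$
Hence $E|s\,\partial_s\Delta_2|\le C$. Integrating in $s$ shows that $\Delta_2(s)-\Delta_2(s_n)=o_P(1)$, uniformly over our range of $(\sigma,\kappa)$. Write $\Delta_2=\Delta_2(s_n)$.

**Step 3: the joint limit.** Let $\lambda(t)=\{2ns_n\rho(t)\}^{1/2}$ and $v\in\alpha_0^\perp$. By Lemma 1, the means of $\|G[v]\|_F^2$ and $\operatorname{tr}(G[v]^2)$ are both
$$\{1+o(1)\}\,n^2s_n^2\int\frac{2\rho^2\,v^{\mathrm T}\Sigma v}{\lambda}=\frac{1+o(1)}2\int\lambda^3\,v^{\mathrm T}\Sigma v=\{2+o(1)\}\,n\,v^{\mathrm T}\mathcal Jv.$$
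The last equality uses $(n\kappa_n)^{3/2}=2n\sigma_0R_0/\Gamma$. Both quantities are unnormalized U-statistics of order two, with variance at most $\eta^{-C}\kappa^4(n^3h^2+n^2h)=o(n^2)$. Therefore, in probability,
$$\operatorname{Var}(v^{\mathrm T}\Delta_2\mid X_1,\dots,X_n)=\frac{\|G[v]\|_F^2+\operatorname{tr}(G[v]^2)}{4n}\to v^{\mathrm T}\mathcal Jv.$$
The row and column sums also give $\|G[v]\|_{op}\le\eta^{-C}\kappa nh=o(\sqrt n)$.

Given the covariates, any linear combination of the coordinates of $\Delta_1$ and $\Delta_2$ can be diagonalized as $\sum_i\{c_iz_i+\mu_i(z_i^2-1)\}$, with $\max_i|\mu_i|\to0$. Its log characteristic function at $t$ is $-\frac{t^2}2(\sum c_i^2+2\sum\mu_i^2)+o(1)$. Thus $\Delta_1$ and $\Delta_2$ converge jointly to independent $N(0,\mathcal I)$ and $N(0,\mathcal J)$ vectors.

**Step 4: the posterior.** Put $x=\sqrt n\,\vartheta$. By (A.14) and (C.2), uniformly over our range of $(\sigma,\kappa)$ and over $|x|\le(\log n)^C$,
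$$\ell(\alpha,\sigma,\kappa)-\ell(\alpha_0,\sigma,\kappa)=x^{\mathrm T}(\Delta_1+\Delta_2)-\tfrac12x^{\mathrm T}\mathcal Ix+o_P(1)(1+|x|^2).$$
Step 1 controls larger $x$, and the prior density of $\vartheta$ is continuous and positive at zero. Let $\xi_n=\mathcal I^{-1}(\Delta_1+\Delta_2)$. By dominated convergence, the conditional posterior of $x$ given $(\sigma,\kappa)$ is uniformly within $o_P(1)$ of $N(\xi_n,\mathcal I^{-1})$ in total variation. Averaging over $(\sigma,\kappa)$ and applying Step 3 proves Theorem 3. ∎

**Proof of Corollary 1.** Under (G), with probability tending to one, the inflated interval lies within $n^{\max(s,0)-2/3}(\log n)^C=o(r_n)$ of $v^{\mathrm T}\tilde\alpha$. Since $v^{\mathrm T}(\tilde\alpha-\alpha_0)/r_n$ has a nondegenerate normal limit, (a) follows.

Under (H), the endpoints of the interval are
$$v^{\mathrm T}\alpha_0+n^{-1/2}\{v^{\mathrm T}\xi_n\pm\zeta(v^{\mathrm T}\mathcal I^{-1}v)^{1/2}+o_P(1)\}.$$
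The limit law of $\xi_n$ gives (b). ∎
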